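\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Joint Distribution of the Ages of Information in Discrete-Time Multi-Source Queues: Efficient Algorithms for Few Service Laws or Few Thresholds, and Hardness in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor that combines data from several sensors needs all of the data to be fresh at once. Per-source distributions of the Age of Information (AoI) do not determine how often this happens. We study the discrete-time model of Akar and Do\u{g}an, in which $N$ Bernoulli sources share a server that is i) non-preemptive and bufferless, ii) preemptive and bufferless, or iii) non-preemptive with a single buffer and replacement. We allow each source its own service time distribution with finite mean. For all three disciplines, we compute the joint cumulative distribution function of the $N$ ages exactly, in time polynomial in $N$ and the largest age threshold $x$, provided that the number of distinct service time distributions or the number of distinct thresholds is bounded. With a common geometric service time, $O(Nx^2)$ arithmetic operations suffice once the per-slot selection probabilities are known. When neither number is bounded, we prove that exact evaluation is NP-hard for each discipline, even with deterministic service times and with all times written in unary. For any number of service time distributions, we also obtain explicit generating functions for the per-source AoI, the peak AoI, and every order statistic of the ages.
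\end{abstract}

\section{Introduction}
Controllers and estimators in IoT systems often act on the readings of many sensors together, so that one outdated reading can spoil a decision. The freshness of a reading is measured by its Age of Information (AoI), the time since the newest packet received from its source was generated \cite{kaul}. The value that the AoI reaches just before an update is the Peak AoI (PAoI) \cite{costa}. If source $n$ has AoI $\Delta^{(n)}$ and tolerates an age of $x_n$, then the monitor has usable data for a fraction
\begin{equation}
F(x_1,\ldots,x_N)=\Pr\{\Delta^{(1)}\le x_1,\ldots,\Delta^{(N)}\le x_N\} \label{cdf}
\end{equation}
of the time. Sources that share a server have dependent ages, so this joint cumulative distribution function (cdf) cannot be recovered from its marginals.

We work in the slotted model of Akar and Do\u{g}an \cite{AD20}. Source $n$ generates a packet with probability $p_n$ at each instant, and one of the packets generated at that instant is picked uniformly at random. Three disciplines are considered.
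\begin{itemize}
\item Non-Preemptive Bufferless (NPB): the picked packet is lost unless the server is free.
\item Preemptive Bufferless (PB): the picked packet takes the server, and any packet in service is lost.
\item Non-Preemptive Single Buffer with Replacement (NPSBR): the picked packet overwrites a one-packet waiting room, which feeds the server.
\end{itemize}
The main theorems of \cite{AD20} give the AoI and PAoI distributions of one source at a time when all sources have the same geometric service time. The journal version \cite{AD21} allows a common discrete phase-type service time.

Our main contribution is to compute the joint cdf \eqref{cdf} without a cost exponential in $N$, and to show that some restriction is needed for this. Each source may have an arbitrary service time distribution with finite mean. Let $c$ be the number of distinct service time distributions, $d$ the number of distinct thresholds, and $x=\max_n x_n$. The following results hold for each of the three disciplines.
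\begin{itemize}
\item For any $c$, the per-source AoI and PAoI, and all order statistics of the ages, have explicit generating functions (Theorem~\ref{thm:pgf}).
\item For fixed $c$ and arbitrary thresholds, $F$ is obtained in $O((N+x)x^{c+2})$ operations from the input data listed in Section~4. The case $c=1$ contains the models of \cite{AD20,AD21}, and for the model of \cite{AD20} the cost is $O(Nx^2)$ (Theorem~\ref{thm:classes}).
\item For fixed $d$ and arbitrary $c$, $F$ is obtained in $(N+x)^{O(d)}$ operations (Theorem~\ref{thm:thresholds}).
\item When both $c$ and $d$ are unrestricted, exact evaluation of $F$ is NP-hard. Moreover, the exponent in the preceding bound must grow with $d$ unless $\mathrm{FPT}=\mathrm{W}[1]$ (Theorem~\ref{thm:hard}).
\end{itemize}
Both algorithms also give the distribution of the number of sources that exceed their thresholds.

Section~2 reviews earlier work. Section~3 describes the service cycles on which the analysis rests. Section~4 contains the four theorems, Section~5 gives numerical examples, and Section~6 concludes.

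\section{Related Work on Marginal and Joint Distributions of AoI}
We begin with single-source models in continuous time. The reference \cite{costa} treats small buffers with exponential service, and \cite{inoue} expresses the AoI distribution through the delay and PAoI distributions. Kesidis, Konstantopoulos and Zazanis \cite{kesidis} use Palm calculus to decompose the age in bufferless systems into independent terms. The first formula of Theorem~\ref{thm:pgf} is a decomposition of the same kind.

For several sources in continuous time, per-source distributions are known for bufferless queues with phase-type \cite{DA21} or general \cite{moltafet,moltafet25} service times. They are also known for a single buffer with source-dependent phase-type service times \cite{AG23}.

In discrete time, single-source queues with general service times are analyzed in \cite{zhangxu,cao}. Multi-source results beyond \cite{AD20,AD21} include the preemptive queue with source-dependent geometric service \cite{zhangchen} and its extension to truncated retransmissions \cite{zhang26}. These papers describe one age at a time.

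The closest work on joint distributions is in continuous time. Jiang and Miyoshi \cite{JM} find the joint Laplace transform of the ages in the preemptive bufferless queue with Poisson arrivals and source-dependent general service times. Their formula is a sum over the $N!$ orders of the sources, and a cdf requires a further $N$-dimensional inversion. Abd-Elmagid and Dhillon \cite{AED} use stochastic hybrid systems to obtain joint moment generating functions for preemptive and non-preemptive queues with exponential service. In a wireless model, \cite{rao} relates the mean of the largest age to coupon collecting and writes it as a sum over subsets of sources. We know of no earlier algorithm for \eqref{cdf} in the three queues above that is polynomial in $N$, and of no earlier hardness result for it.

We borrow several tools. The exponential integrals in Sections~4.1 and~4.3 follow the treatment of coupon collecting by Flajolet, Gardy and Thimonier \cite{FGT}. Section~4.2 combines the usual backward recursion for hidden Markov chains with the splitting of a multinomial distribution into successive binomials. Counting orders modulo primes, as in Section~4.4, is the technique of Brightwell and Winkler \cite{BW}.

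\section{Service Cycles of the Three Queueing Disciplines}
We write $E[X;\mathcal E]$ for the expectation of $X$ times the indicator of the event $\mathcal E$, and $[z^\ell]$ for extraction of the coefficient of $z^\ell$. Vectors are in bold, and $0^0=1$.

Let $\gamma_0$ be the probability that no packet is generated at an instant, and $\gamma_n$ the probability that a source-$n$ packet is picked:
\[
\gamma_0=\prod_{n=1}^N(1-p_n),\qquad \gamma_n=p_n\int_0^1\prod_{l\ne n}(1-p_l+p_lu)\,du .
\]
We assume $\gamma_n>0$ for $n\geq 1$, and put $\lambda=1-\gamma_0$ and $a_n=\gamma_n/\lambda$. From now on, an \emph{arrival} means a picked packet.

Service times are independent. For source $n$ they have probability mass function (pmf) $g_n(s)$, $s\ge1$, a finite mean $\bar s_n$, and probability generating function (pgf) $G_n(z)$. We set $G=\sum_na_nG_n$ and $\bar s=\sum_na_n\bar s_n$. For PB we assume that $\gamma_0>0$ or that all $g_n(1)>0$, so that every source gets through. Table~\ref{events} gives the order of events, which is that of \cite{AD20}.

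\begin{table}[ht]
\centering
\caption{Order of events within an instant.}\label{events}
\begin{tabular}{|c|p{11.5cm}|}
\hline
\textbf{Event}&\textbf{Description}\\ \hline
1& Every age grows by one.\\ \hline
2& If a service ends, the packet is received. The age of its source is recorded as a PAoI value and then reset to the age of the packet. The AoI is read after this event.\\ \hline
3& The arrival, if any, is handled by the discipline. Under NPSBR it first overwrites the waiting room, whose content then enters service if the server is free.\\ \hline
\end{tabular}
\end{table}

A \emph{cycle} runs from one start of service to the next. Let $C$ be its length and $S$ the service requirement of its packet. Its \emph{outcome} $J$ is the source of that packet if the service is completed, and $0$ otherwise. Let $W$ be the time spent in the waiting room by the packet that opens the \emph{next} cycle.

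The waiting room is empty just after a service starts. The disciplines ignore the sources of arrivals, so a packet's source may be drawn, with probabilities $a_n$, when it enters service. A cycle is determined by this draw, by $S$, and by the arrival instants after its start and up to its end. The cycles are therefore independent and identically distributed. Given source $n$ and $S=s$, their law is as follows.
\begin{itemize}
\item Under NPB, the cycle ends at the first arrival at or after the completion. Thus $J=n$, $W=0$, and $\Pr\{C=s+i\}=\lambda\gamma_0^{i}$ for $i\ge0$.
\item Under PB, it ends at the next arrival. Thus $W=0$ and $\Pr\{C=i\}=\lambda\gamma_0^{i-1}$ for $i\ge1$. The outcome is $n$ if $C\ge s$ and $0$ otherwise.
\item Under NPSBR, $J=n$. The last arrival in the $s$ instants after the start is served next, and if there is none the server waits for one. Thus $\Pr\{C=s,W=w\}=\lambda\gamma_0^w$ for $0\le w<s$, and $\Pr\{C=s+i,W=0\}=\lambda\gamma_0^{s+i-1}$ for $i\ge1$.
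\end{itemize}
In all cases $0\le W<C$. Define $\mu=E[C]$, $K(z)=E[z^C]$, $\Omega(z)=E[z^W]$, and
\[
H_n(z)=E[z^S;J=n]\quad(1\le n\le N),\qquad K_n(z)=E[z^C;J=n]\quad(0\le n\le N).
\]
Summing the geometric series above gives Table~\ref{kernels}.

\begin{table}[ht]
\centering
\caption{Cycle transforms for $n\ge1$. Under NPB and NPSBR, $K_0=0$. Under PB, $K_0$ is determined by $\sum_{n=0}^NK_n(z)=\lambda z/(1-\gamma_0z)$.}\label{kernels}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{|c|c|c|c|}
\hline
&\textbf{NPB}&\textbf{PB}&\textbf{NPSBR}\\ \hline
$H_n(z)$&$a_nG_n(z)$&$a_n\sum_sg_n(s)\gamma_0^{s-1}z^s$&$a_nG_n(z)$\\ \hline
$K_n(z)$&$\dfrac{\lambda H_n(z)}{1-\gamma_0z}$&$\dfrac{\lambda H_n(z)}{1-\gamma_0z}$&$H_n(z)-\dfrac{(1-z)H_n(\gamma_0z)}{1-\gamma_0z}$\\ \hline
$\Omega(z)$&$1$&$1$&$G(\gamma_0)+\dfrac{\lambda(1-G(\gamma_0z))}{1-\gamma_0z}$\\ \hline
$\mu$&$\bar s+\gamma_0/\lambda$&$1/\lambda$&$\bar s+G(\gamma_0)/\lambda$\\ \hline
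\end{tabular}
\end{table}

Steady state refers to the time-stationary version of this sequence of cycles. Its probabilities are long-run fractions of time, and they are also limiting probabilities when $C$ is aperiodic.

Fix an instant $k$ and number the cycles backwards in time. Cycle $0$ is the last one to start strictly before $k$, and cycle $i$ starts at $k-T_i$. Thus $T_i=T_{i-1}+C_i$ for $i\ge1$. For cycle $0$ only, we set $J_0=0$ if its packet has not been received by $k$.

\begin{lemma}\label{lem}
Cycles $1,2,\ldots$ are independent copies of the generic cycle, and they are independent of cycle $0$ and $T_0$. For $b\ge1$ and $n\ge1$,
\begin{equation}
\Pr\{T_0=b\}=\frac{\Pr\{C\ge b\}}{\mu},\qquad
\Pr\{T_0=b,J_0=n\}=\frac{\Pr\{S\le b\le C,\ J=n\}}{\mu}. \label{first}
\end{equation}
At instant $k$, the packet of cycle $i$ has age $U_i=T_i+W_{i+1}\in[T_i,T_{i+1})$. Moreover, $\Delta^{(n)}=U_i$ for the smallest $i$ with $J_i=n$.
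\end{lemma}
\begin{proof}
In a stationary renewal sequence, the earlier cycles are independent copies of the generic one, independent of the current cycle and its elapsed time. For any event $\mathcal E$ concerning one cycle,
\begin{equation}
\Pr\{\text{cycle $0$ is in }\mathcal E,\ T_0=b\}=\Pr\{\mathcal E,\ C\ge b\}/\mu. \label{palm}
\end{equation}
This gives \eqref{first}. The packet of cycle $i$ entered service at $k-T_i$ after waiting $W_{i+1}<C_{i+1}$ slots. Hence the $U_i$ are strictly increasing, and the last claim follows.
\end{proof}

\section{Discrete-Time Queueing Modeling of the Joint AoI Distribution}
Given positive integer thresholds $x_1,\ldots,x_N$, let $I_n$ be the indicator of the violation $\Delta^{(n)}>x_n$. Our algorithms evaluate
\[
\Psi(\bm v)=E\Big[\prod_{n=1}^Nv_n^{I_n}\Big]
\]
at any given $\bm v=(v_1,\ldots,v_N)$. The joint cdf is $F=\Psi(\bm0)$. The polynomial $\Psi(v,\ldots,v)$ is the pgf of the number of violations, and $N+1$ evaluations determine it.

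The input consists of the thresholds, $\gamma_0,\ldots,\gamma_N$, and, for each source, the numbers $\bar s_n$, $G_n(\gamma_0)$ and $g_n(1),\ldots,g_n(x+1)$. Costs are counted in arithmetic operations. We first treat the quantities that have closed forms.

\subsection{Per-Source Ages and Their Order Statistics}
For a nonempty set $A$ of sources, put $H_A=\sum_{n\in A}H_n$, $K_A=\sum_{n\in A}K_n$, and $\Delta^A=\min_{n\in A}\Delta^{(n)}$. Let $\Delta^{[1]}<\cdots<\Delta^{[N]}$ be the sorted ages, which are distinct by Lemma~\ref{lem}. Let $\Phi^{(n)}$ be the steady-state PAoI of source $n$. The AoI formulas share the factor
\[
\Xi(z)=\Omega(z)\,\frac{1-K(z)}{\mu(1-z)} .
\]

\begin{theorem}\label{thm:pgf}
Under each of NPB, PB and NPSBR, for $0\le z<1$,
\begin{align}
E[z^{\Delta^A}]&=\frac{\Xi(z)H_A(z)}{1-K(z)+K_A(z)},\label{min}\\
E[z^{\Phi^{(n)}}]&=\frac{\Omega(z)K_n(z)H_n(z)}{H_n(1)\,(1-K(z)+K_n(z))},\label{peak}\\
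\sum_{j=1}^Nv^{j-1}E[z^{\Delta^{[j]}}]&=\Xi(z)\sum_{n=1}^NH_n(z)\int_0^\infty e^{-u(1-K_0(z))}\prod_{\substack{1\le l\le N\\ l\ne n}}\big(1-v+ve^{uK_l(z)}\big)\,du .\label{order}
\end{align}
The pmf of the largest age $\Delta^{[N]}$ on $\{1,\ldots,x\}$ can be computed in $O(Nx^4)$ operations.
\end{theorem}
\begin{proof}
We omit the argument $z$. By \eqref{first},
\[
\mu(1-z)E[z^{T_0}]=z(1-K),\qquad \mu(1-z)E[z^{T_0};J_0\in A]=H_A-zK_A .
\]
Let $i^*$ be the smallest index with $J_{i^*}\in A$. Given $J_0\notin A$, the sum $C_1+\cdots+C_{i^*}$ is independent of $T_0$ and has pgf $K_A/(1-K+K_A)$. Therefore
\[
\mu(1-z)E[z^{T_{i^*}}]=H_A-zK_A+\frac{\big(z(1-K+K_A)-H_A\big)K_A}{1-K+K_A}=\frac{(1-K)H_A}{1-K+K_A}.
\]
The index $i^*$ is a stopping time of the backward sequence. So $W_{i^*+1}$ is independent of $T_{i^*}$ and has pgf $\Omega$. Since $\Delta^A=T_{i^*}+W_{i^*+1}$, this proves \eqref{min}.

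A peak of source $n$ extends from the generation of one received source-$n$ packet to the reception of the next. It consists of the wait of the first packet, the cycle of that packet, the following cycles with outcomes other than $n$, and the service of the second packet. These parts belong to different cycles. The first has pgf $\Omega$, the second has pgf $K_n/H_n(1)$, and the last two together have pgf $H_n/(1-K+K_n)$. This proves \eqref{peak}.

Grouping the sets $A$ by the rank of their smallest age gives the pathwise identity
\[
\sum_{j=1}^Nv^{j-1}z^{\Delta^{[j]}}=\sum_{A\ne\emptyset}v^{N-|A|}(1-v)^{|A|-1}z^{\Delta^A}.
\]
Take expectations, insert \eqref{min}, and use
\[
\frac1{1-K+K_A}=\int_0^\infty e^{-u(1-K_0)}\prod_{l\in\{1,\ldots,N\}\setminus A}e^{uK_l}\,du ,
\]
which holds because $K(z)<1$. Expanding $H_A$ and summing, for each $n$, over the sets that contain $n$ yields \eqref{order}.

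For $\Delta^{[N]}$, take the coefficient of $v^{N-1}$, which replaces each factor by $e^{uK_l}-1$. Since $K_l(0)=0$ for all $l\ge0$, the coefficient of $z^\ell$ in the integrand is $e^{-u}$ times a polynomial in $u$ of degree at most $\ell$. Integration replaces $u^m$ by $m!$. We may thus truncate at degree $x$ in both $u$ and $z$. Adding one source at a time, we update $\prod_l(e^{uK_l}-1)$ and $\sum_nH_n\prod_{l\ne n}(e^{uK_l}-1)$ with three truncated multiplications, each of cost $O(x^4)$.
\end{proof}

For $A=\{n\}$ and $G_n(z)=qz/(1-(1-q)z)$, formulas \eqref{min} and \eqref{peak} are rational functions. They give in closed form the distributions that \cite{AD20} obtains numerically.

\subsection{Few Service Time Distributions and Arbitrary Thresholds}
Group the sources into $c$ \emph{classes} according to their service time distributions, and let $\alpha_i$ be the sum of $\gamma_n$ over class $i$. The evolution of the queue depends on a packet's source only through its class. We may therefore generate the history of the queue with classes only, and afterwards assign each class-$i$ packet independently to a source $n$ of that class with probability $\gamma_n/\alpha_i$.

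The algorithm moves backwards from instant $k$ and examines each source once, when its threshold is reached. It keeps a count of the received packets whose sources have not yet been examined. This count takes the place of the set of sources already heard from, which would have $2^N$ values.

\paragraph{States.} For $0\le t\le x$, let $Z_t$ describe the system between events 2 and 3 of instant $k-t$. It records the class and remaining service time of the packet in service and the class of the waiting packet. Either place may be empty. We cap at $x+1$ the remaining time in $Z_x$ and every service time drawn afterwards, which changes no reception up to instant $k$. For fixed $c$, the sequence $Z_x,Z_{x-1},\ldots,Z_0$ is then a Markov chain with $R=O(x)$ states. If the service times are geometric, we omit the remaining time and the cap, and $R=O(1)$.

The law $\nu$ of $Z_x$ follows from \eqref{palm}. Consider the event that the current cycle began $b\ge1$ instants ago with a source-$n$ packet that has $r\ge0$ slots left, where $r=0$ means that it has just been received. Its probability is $a_ng_n(b+r)/\mu$ under NPB and NPSBR, and $\gamma_0^{b-1}$ times this under PB. Under NPSBR the waiting room is then empty with probability $\gamma_0^{b-1}$; if it is occupied, the class is $i$ with probability $\alpha_i/\lambda$. In all remaining cases the system is empty. The sums over $b$ are
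\[
\sum_{b\ge1}g_n(b+r)=1-\sum_{s\le r}g_n(s),\qquad
\sum_{b\ge1}g_n(b+r)\gamma_0^{b-1}=\frac{G_n(\gamma_0)-\sum_{s\le r}g_n(s)\gamma_0^s}{\gamma_0^{r+1}},
\]
where the second equals $g_n(r+1)$ if $\gamma_0=0$. Their totals over $r\ge0$ are $\bar s_n$ and $(1-G_n(\gamma_0))/\lambda$, which gives the mass of $r>x$. Thus $\nu$ is found from the input in $O(Nx)$ operations.

\paragraph{Fates.} Let $\tau(s;i,s')$ be the probability, given $Z_t=s$, that the arrival at $k-t$ has class $i$ and that $Z_{t-1}=s'$. Here $i=0$ means no arrival. This step consists of event 3 followed by the next event 2. The triple $(s,i,s')$ determines what happens to each packet in $s$ and to the arrival: it is received, it is lost, or it occupies a specified place in $s'$.

Let $f_t\in\{0,1\}^2$ indicate which of the two places in $Z_t$ hold a packet that is received by instant $k$. Then $f_0=(0,0)$. By the preceding observation, $f_t$ is a known function $\phi(s,i,s',f_{t-1})$. Likewise, the indicator that there is an arrival at $k-t$ and that it is received by $k$ is a known function $\epsilon(s,i,s',f_{t-1})$.

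\paragraph{Recursion.} Number the sources so that $x_1\le\cdots\le x_N$, and put $x_0=0$. Let $i(n)$ be the class of source $n$, and define
\[
\theta_{i,n}=\frac1{\alpha_i}\sum_{l>n:\,i(l)=i}\gamma_l,\qquad
\eta_n=\frac{\gamma_n}{\sum_{l\ge n:\,i(l)=i(n)}\gamma_l}.
\]
We compute polynomials $\beta_{t,n}(s,f)$ in $\bm w=(w_1,\ldots,w_c)$. Initially $\beta_{0,0}(s,f)$ is $1$ if $f=(0,0)$ and $0$ otherwise. For $n=1,\ldots,N$, perform the following two steps.
\begin{itemize}
\item For $t=x_{n-1}+1,\ldots,x_n$, set
\begin{equation}
\beta_{t,n-1}(s,f)=\sum_{\substack{i,s',f':\\ \phi(s,i,s',f')=f}}\tau(s;i,s')\,\big(1-\theta_{i,n-1}+\theta_{i,n-1}w_i\big)^{\epsilon(s,i,s',f')}\,\beta_{t-1,n-1}(s',f'),\label{timestep}
\end{equation}
where the middle factor is $1$ for $i=0$.
\item With $t=x_n$ and $i=i(n)$, set
\begin{equation}
\beta_{t,n}(s,f)=\beta_{t,n-1}(s,f)\Big|_{w_i\leftarrow\eta_n+(1-\eta_n)w_i}+(v_n-1)\,\beta_{t,n-1}(s,f)\Big|_{w_i\leftarrow(1-\eta_n)w_i}.\label{sourcestep}
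\end{equation}
\end{itemize}

\begin{theorem}\label{thm:classes}
Under each of NPB, PB and NPSBR, and for arbitrary thresholds,
\begin{equation}
\Psi(\bm v)=\sum_{s,f}\nu(s)\,\beta_{x,N}(s,f)\Big|_{\bm w=(1,\ldots,1)}.\label{result}
\end{equation}
For a fixed number $c$ of service time distributions, the computation takes $O((N+x)x^{c+2})$ operations. If these distributions are geometric, it takes $O(Nx^{c+1})$ operations.
\end{theorem}
\begin{proof}
Let $M_i(t,n)$ count the class-$i$ packets that arrived at one of the instants $k-t,\ldots,k-1$, were received by $k$, and belong to a source with index greater than $n$. We show by induction that every polynomial computed satisfies
\begin{equation}
\beta_{t,n}(s,f)=E\Big[\prod_{l\le n}v_l^{I_l}\prod_{i=1}^cw_i^{M_i(t,n)};\ f_t=f\ \Big|\ Z_t=s\Big].\label{invariant}
\end{equation}
The conditioning means that the chain is started in $s$ at instant $k-t$. The right side is well defined because $t\ge x_n$, and $I_l=0$ exactly when a source-$l$ packet that arrived at one of $k-x_l,\ldots,k-1$ is received by $k$. The case $t=n=0$ is immediate.

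For \eqref{timestep}, condition on the first step $(i,s')$. Since $x_{n-1}\le t-1$, the variables $I_1,\ldots,I_{n-1}$, the counts $M_j(t-1,n-1)$ and $f_{t-1}$ depend only on $s'$, the later steps, and the sources of later arrivals. By the Markov property they contribute $\beta_{t-1,n-1}(s',f')$ on the event $f_{t-1}=f'$. The arrival at $k-t$ adds one to $M_i$ exactly when $\epsilon=1$ and its source has index at least $n$. Given its class, the latter event has probability $\theta_{i,n-1}$ and is independent of all the variables just listed. This proves that \eqref{timestep} preserves \eqref{invariant}.

For \eqref{sourcestep}, condition on the history with classes only and on which packets belong to each of the sources $1,\ldots,n-1$. This fixes $f_t$, $I_1,\ldots,I_{n-1}$ and all counts $M_j(t,n-1)$. Let $i=i(n)$ and $m=M_i(t,n-1)$. Each of these $m$ packets belongs to source $n$ with probability $\eta_n$, independently of the others. Since $t=x_n$, we have $I_n=1$ exactly when none of them does. Writing $v_n^{I_n}=1+(v_n-1)I_n$, we find that the conditional mean of $v_n^{I_n}w_i^{M_i(t,n)}$ is
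\[
\big(\eta_n+(1-\eta_n)w_i\big)^m+(v_n-1)\big((1-\eta_n)w_i\big)^m .
\]
The counts of the other classes do not change. This completes the induction, and \eqref{result} follows by averaging over $Z_x$.

Each polynomial has at most $(x+1)^c$ coefficients. Each of the $x$ steps \eqref{timestep} costs $O(R^2x^c)$. Each of the $N$ steps \eqref{sourcestep} costs $O(Rx^{c+1})$ by binomial expansion. The total is $O((N+R)Rx^{c+1})$, which gives both bounds.
\end{proof}

\subsection{Few Thresholds and Arbitrary Service Time Distributions}
If every source has its own service time distribution, the sources can no longer be assigned after the history has been generated. We use another symmetry: away from the thresholds, the order of consecutive cycles does not affect which sources are in violation.

\begin{theorem}\label{thm:thresholds}
Under each of NPB, PB and NPSBR, and for arbitrary source-dependent service time distributions with finite means, $\Psi(\bm v)$ can be computed in $(N+x)^{O(d)}$ operations, where $d$ is the number of distinct thresholds.
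\end{theorem}
\begin{proof}
If $T_0>x$, all sources are in violation. This event contributes $\Pr\{T_0>x\}\prod_nv_n$, which is known from \eqref{first}. Assume from now on that $T_0\le x$.

Associate cycle $i$ with the interval $[T_{i-1},T_i)$, where $T_{-1}=0$. Let $i^*\ge1$ be the cycle whose interval contains $x$. By Lemma~\ref{lem}, packets with index $i\ge i^*$ are older than $x$ and play no role. Call cycle $i\le i^*$ \emph{special} if $i=0$, or if the interval of cycle $i$ or of cycle $i+1$ contains a threshold. There are at most $2d+1$ special cycles. The \emph{frame} is the ordered list of their records, without their indices:
\begin{itemize}
\item $(T_0,J_0)$ for cycle $0$;
\item $(T_{i-1},T_i,W_i,J_i)$ for a special cycle with $0<i<i^*$;
\item $(T_{i^*-1},\min(W_{i^*},x))$ for cycle $i^*$.
\end{itemize}
There are $(N+x)^{O(d)}$ candidate lists. We keep those whose intervals are disjoint and increasing, cover all thresholds, and obey the definition of a special cycle. In particular, a recorded interval after the first must adjoin the preceding one if it contains a threshold.

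The recorded intervals leave $r\le2d$ gaps. Let gap $j$ have length $L_j$ and right endpoint $b_j$. No gap contains a threshold or directly precedes an interval that does. Hence filling the gaps with any cycles of the correct total lengths produces a sequence with the same frame, and every sequence with this frame arises once in this way.

By Lemma~\ref{lem}, the probability of a frame together with a filling is the product of one factor for each record and one for each filling cycle. The factor for cycle $0$ is given by \eqref{first}. A last record $(T,w)$ has the factor
\[
\Pr\{\min(W,x)=w\}-\Pr\{C\le x-T,\ \min(W,x)=w\}.
\]
The other records have point probabilities of $(C,W,J)$ with $C\le x$. All of these are obtained from the input by finite sums, using the cycle laws and the expression for $\Omega$ in Section~3.

Next we determine the violations. Recall that $U_i$ lies in the interval of cycle $i+1$. If that interval contains a threshold, both cycles are special, and the frame determines how $U_i=T_i+W_{i+1}$ compares with each threshold. Otherwise $U_i\le x_n$ is equivalent to $T_i\le x_n$. For a cycle in gap $j$, this is in turn equivalent to $b_j\le x_n$.

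Let $\chi_n=0$ if some special cycle has outcome $n$ and a packet of age at most $x_n$, and let $\chi_n=1$ otherwise. Then $\chi_n$ is determined by the frame. Moreover, $I_n=1$ exactly when $\chi_n=1$ and outcome $n$ occurs in no gap with $b_j\le x_n$.

The fillings of gap $j$ that contain $m_n$ cycles of outcome $n$, for $0\le n\le N$, have total weight
\[
[z_j^{L_j}]\ \Big(\sum_{n}m_n\Big)!\ \prod_{n=0}^N\frac{K_n(z_j)^{m_n}}{m_n!}.
\]
Write the first factorial as $\int_0^\infty e^{-u_j}u_j^{\sum_n m_n}du_j$ and sum over the counts in all gaps. The total weight of all fillings, each multiplied by $\prod_nv_n^{I_n}$, becomes
\[
\int_{[0,\infty)^r}e^{-\sum_ju_j}\,\Big[\prod_jz_j^{L_j}\Big]\ e^{\sum_ju_jK_0(z_j)}\prod_{n=1}^N\Big(e^{\sum_ju_jK_n(z_j)}+\chi_n(v_n-1)\,e^{\sum_{j:\,b_j>x_n}u_jK_n(z_j)}\Big)\,d\bm u .
\]
Since $K_n(0)=0$ and $L_j\le x$, all series may be truncated at degree $x$ in each of the $2r\le4d$ variables. Integration replaces $u_j^m$ by $m!$. The expression therefore costs $N(x+1)^{O(d)}$ operations. Multiplying it by the factors of the records and summing over the frames gives the remaining part of $\Psi(\bm v)$.
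\end{proof}

\subsection{Unrestricted Service Time Distributions and Thresholds}
We now show that the restrictions in Theorems~\ref{thm:classes} and~\ref{thm:thresholds} cannot both be dropped unless $\mathrm{P}=\mathrm{NP}$. The \emph{unary bin packing} problem asks whether items with positive integer sizes fit into $m$ bins of a given capacity, all numbers being written in unary. It is NP-complete \cite{GJ}, and it is W[1]-hard with parameter $m$ \cite{JKMS}.

Age thresholds impose only upper bounds on partial sums of service times, whereas a packing requires certain partial sums to take exact values. We enforce these values by adding sources with unit service times, so that every unwanted order is counted a multiple of a prime number of times.

\begin{theorem}\label{thm:hard}
For each of NPB, PB and NPSBR, exact computation of $F(x_1,\ldots,x_N)$ is NP-hard under polynomial-time Turing reductions. This holds even when all $p_n$ are equal, the service times are deterministic and at most $x$, and the thresholds are written in unary. Unless $\mathrm{FPT}=\mathrm{W}[1]$, these instances cannot be solved in time $\psi(d)(N+x)^{O(1)}$ for any computable function $\psi$.
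\end{theorem}
\begin{proof}
\emph{Step 1: the cdf counts orders.} Take $p_n=1/2$ under NPB and PB, and $p_n=1$ under NPSBR. Then $W=0$ in all three cases. Let source $n$ have deterministic service time $s_n$, and suppose that $x=\sum_ns_n$.

If every age is at most $x$, then the last $x$ slots contain a completed service of every source. These services are disjoint, so they fill the $x$ slots exactly. If their order from newest to oldest is $\sigma_1,\ldots,\sigma_N$, then $\Delta^{(\sigma_j)}=s_{\sigma_1}+\cdots+s_{\sigma_j}$. We have $\Pr\{J=n,C=s_n\}=\lambda H_n(1)$ and, by \eqref{first}, $\Pr\{T_0=s_n,J_0=n\}=H_n(1)/\mu$. All orders therefore have the same probability, and
\begin{equation}
F(x_1,\ldots,x_N)=\Lambda\cdot\frac{\lambda^{N-1}}{\mu}\prod_{n=1}^NH_n(1).\label{count}
\end{equation}
Here $\Lambda$ is the number of orders with $s_{\sigma_1}+\cdots+s_{\sigma_j}\le x_{\sigma_j}$ for all $j$. The factor multiplying $\Lambda$ is a positive rational number computable in polynomial time. It remains to solve bin packing from values of $\Lambda$.

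\emph{Step 2: balanced orders.} Consider an instance with $m$ bins of capacity $V_0$. We may assume that the total size is at most $mV_0$, and we add items of size one until it equals $mV_0$. Let $h$ be the larger of $2$ and the resulting number of items. Add items of size zero until there are $hm$ items, increase every size by one, and put $V=V_0+h$. Call the resulting positive sizes $e_1,\ldots,e_{hm}$.

An order of these items is \emph{balanced} if its first $hi$ sizes sum to $iV$ for each $i=1,\ldots,m$. Let $Q$ be the number of balanced orders. The original items can be packed exactly when $Q>0$.

Put $D_0=0$ and, for $1\le i\le m$,
\[
y_{2i-1}=iV-1,\qquad y_{2i}=iV,\qquad D_{2i-1}=hi,\qquad D_{2i}=hi+1 .
\]
The $y_j$ are increasing, and $\delta_j=D_j-D_{j-1}$ lies in $\{1,\ldots,h\}$. For an order of the items, let $M_j$ be the number of its nonempty initial segments with total size at most $y_j$. The order is balanced if and only if
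\begin{equation}
D_{j-1}\le M_j<D_j,\qquad j=1,\ldots,2m.\label{balanced}
\end{equation}
Indeed, \eqref{balanced} gives $M_{2i-1}<hi\le M_{2i}$, so the first $hi$ sizes sum to $iV$. Conversely, a balanced order has $M_j=D_j-1$ for every $j$.

\emph{Step 3: the sources.} Fix a prime $P>hm+h$ and let $Y=\sum_{j=1}^{2m}(P-\delta_j)$. For each $j$, create a group of $P-\delta_j$ \emph{short} sources with service time $1$ and threshold $(Y+1)y_j+Y$. For each item $l$, create a \emph{long} source with service time $(Y+1)e_l$ and threshold $x=(Y+1)mV+Y$. Then $x$ is the sum of all service times, as Step~1 requires, and $d=2m$.

The long sources meet their thresholds in every order. The short service times total $Y$. Hence a short source of group $j$ meets its threshold exactly when the items preceding it have total size at most $y_j$, that is, when at most $M_j$ long sources precede it.

Fix the order of the long sources and insert the short ones one at a time, group by group. Since $M_j$ is nondecreasing in $j$, all short sources inserted earlier lie in the initial segment allowed to the current one. The number of allowed positions is thus $M_j+1$ plus the number of short sources already inserted. The groups before group $j$ contain $(j-1)P-D_{j-1}$ sources. Consequently,
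\begin{equation}
\Lambda=\sum_{\text{orders of the items}}\ \prod_{j=1}^{2m}\ \prod_{l=1}^{P-\delta_j}\big(M_j-D_{j-1}+(j-1)P+l\big).\label{insert}
\end{equation}

\emph{Step 4: reduction modulo $P$.} The innermost product in \eqref{insert} is nonzero modulo $P$ exactly when the residue of $M_j-D_{j-1}$ lies in $\{0,\ldots,\delta_j-1\}$. Since $|M_j-D_{j-1}|\le hm$ and $P>hm+h$, this is equivalent to $0\le M_j-D_{j-1}<\delta_j$. By \eqref{balanced}, only the balanced orders contribute modulo $P$. They all have $M_j=D_j-1$, so they contribute the same nonzero residue. It follows that $P$ divides $\Lambda$ if and only if $P$ divides $Q$.

Repeat the construction for the $hm$ smallest primes above $hm+h$. Their product exceeds $(hm)!\ge Q$. Thus $Q>0$ exactly when at least one of these primes does not divide its value of $\Lambda$. By Chebyshev's estimates, the primes are polynomially bounded in $hm$. So $N$ and $x$ are polynomially bounded in the size of the bin packing instance, which proves NP-hardness. Every query has $d=2m$, which proves the last assertion.
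\end{proof}

\section{Numerical Results}
The first example checks Theorem~\ref{thm:pgf} against \cite{AD20}. When the service times have finite second moments, differentiating \eqref{min} gives
\begin{equation}
E[\Delta^A]=\Omega'(1)+\frac{K''(1)}{2\mu}+\frac{H_A'(1)+\mu-K_A'(1)}{H_A(1)}.\label{mean}
\end{equation}
Take two sources with $p_1=p_2=0.05$, so that $\gamma_0=0.9025$, and geometric service with parameter $q$. The first two rows of Table~\ref{numbers} follow from \eqref{mean}. They agree with the entries for $\alpha=1$ in \cite[Table~6]{AD20}.

\begin{table}[ht]
\centering
\caption{Mean ages for symmetric sources with $\gamma_0=0.9025$ and geometric service.}\label{numbers}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|c|c|c|}
\hline
$N$&$q$&\textbf{Quantity}&\textbf{PB}&\textbf{NPB}&\textbf{NPSBR}\\ \hline
2&0.1&$E[\Delta^{(1)}]+E[\Delta^{(2)}]$&77.0&86.4&76.0\\ \hline
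2&0.05&$E[\Delta^{(1)}]+E[\Delta^{(2)}]$&117.0&143.0&131.9\\ \hline
3&0.05&$E[\Delta^{(1)}]$&87.8&100.8&89.2\\ \hline
3&0.05&$E[\max_n\Delta^{(n)}]$&160.9&173.9&147.3\\ \hline
\end{tabular}
\end{table}

In the second example, three symmetric sources share the same value of $\gamma_0$. The last two rows of Table~\ref{numbers} show that PB gives each source the smallest mean age, while NPSBR gives the smallest mean of the largest age. A choice based on the per-source means would therefore be the wrong one for a monitor limited by its oldest reading.

The third example traces Theorem~\ref{thm:classes} in a case that can be checked by hand. Take three sources with $p_n=1$, unit service times, and thresholds $(2,3,3)$. Every arrival is received, and only the empty state occurs. With $\bm v=\bm0$, the recursion gives
\[
\beta_{2,0}=w^2,\qquad \beta_{2,1}=\frac{1+4w}9,\qquad \beta_{3,1}=\frac{(1+4w)(1+2w)}{27},\qquad \beta_{3,2}=\frac{5+4w}{27},\qquad \beta_{3,3}=\frac4{27}.
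\]
Indeed, four of the $27$ possible source sequences of the last three arrivals meet all three thresholds. Thus $F\approx0.148$, whereas the product of the marginal cdfs is $(5/9)(19/27)^2\approx0.275$.

\section{Conclusions}
For Bernoulli sources sharing an NPB, PB or NPSBR server, we extended the per-source analysis of \cite{AD20,AD21} to the joint cdf of all ages and to source-dependent service times with finite means. The joint cdf can be computed exactly in time polynomial in the number of sources and the largest threshold when the number of service time distributions, or the number of thresholds, is bounded. Without either bound the problem is NP-hard. The per-source AoI, the PAoI and the order statistics of the ages have explicit generating functions in every case. The hardness result concerns exact evaluation only. We leave open whether the unrestricted joint cdf can be approximated efficiently to a prescribed relative error, and whether the exponent in Theorem~\ref{thm:classes} must grow with $c$.

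\end{document}
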